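# Differences-In-Q's Without the Q's

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider A/B tests in Markovian systems whose state is too large to model. The Differences-In-Q's (DQ) estimator involves a $Q$-function only through its difference between treatment and control. We ask what can be learned when such differences are the *only* thing modelled: they lie in a known class $\mathcal G$, and nothing is assumed about value functions, density ratios or coverage. The answer depends on one number, $\tau=\delta\,t_{\rm mix}$, the intervention's impact on transitions times the mixing time. We introduce the Fitted DQ estimator. From one trajectory of length $T$, it recovers both the average treatment effect and an optimal targeting policy with error $T^{-1/q_*+o(1)}$, where $q_*=\max\{2,\,1+1/\log_2(1+1/\tau)\}$. This exponent is optimal even if the whole system is known up to two possibilities. The rate is parametric, up to logarithms, for $\tau<1$, and polynomially slower for $\tau>1$. We also show that for large $\tau$ and slow mixing, accuracy $\varepsilon$ requires between $(t_{\rm mix}/\varepsilon)^{\Omega(\tau)}$ and $(t_{\rm mix}/\varepsilon)^{O(\tau\log\tau)}$ observations.

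## 1 Introduction

In an experiment on an online platform, treating one user changes the inventory, queue or fleet that later users see. Farias, Li, Peng and Zheng [3] modelled this *Markovian interference* with a Markov Decision Process (MDP). Their DQ estimator replaces the usual difference in rewards by a difference in $Q$-functions. In their ride-hailing study the $Q$-function has to be approximated from a few features, and they note that their theory does not cover the resulting bias.

A $Q$-function must account for everything that predicts future reward. The difference between treating and not treating one user may depend on much less. This suggests a question:

> *If we can model the difference in Q's, and nothing else about the system, what does an A/B test tell us?*

**Markovian Interference and Existing Approaches:** Suppose the intervention changes each transition by at most $\delta$ in total variation, and the system mixes in $t_{\rm mix}$ steps. Put $\tau=\delta\,t_{\rm mix}$. There are three main routes to the average treatment effect (ATE).

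**1. DQ:** The estimator of [3] and its model-free versions [4, 10] have a bias, bounded by $O(\tau^2)$, that does not shrink with more data.

**2. Importance weighting:** Reweighting recent actions needs no model, but the exponent in its convergence rate is of order $1/t_{\rm mix}$ [7].

**3. Doubly robust evaluation:** Faster rates are available given good estimates of the full $Q$-function and of a stationary density ratio [12].

**Our Contributions:** We propose the *Fitted DQ* estimator. It uses the higher-order DQ corrections of [3] to test candidate differences against each other. Our main finding is this:

*A model of the difference in Q's gives the same worst-case convergence exponent as a model of the entire MDP. Both this exponent and the cost of slow mixing are governed by $\tau$.*

**1. The exact exponent:** Let
$$q_*=\max\Big\{2,\ 1+\frac1{\log_2(1+1/\tau)}\Big\}.$$
Fitted DQ has error $\tilde O\big((\log|\mathcal G|/T)^{1/q}\big)$ for every $q>q_*$, and for $q=2$ when $\tau<1$ (**Theorem 1**). The bound is free of the size of the state space and tolerates misspecification. The state is used only through the values of the functions in $\mathcal G$, so the rest of it may be hidden. No estimator has a better exponent (**Theorem 2**).

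**2. Targeting:** The same procedure learns an optimal state-dependent treatment policy at the same rate. It needs a model only of the optimal policy's difference in Q's.

**3. The cost of slow mixing:** For fixed $\tau$ our bounds are polynomial in $t_{\rm mix}$. For large $\tau$ the degree is $O(\tau\log\tau)$, and every method needs degree $\Omega(\tau)$, even for constant accuracy (**Theorem 3**).

| Approach | What is modelled | Error guarantee |
|---|---|---|
| DQ [3] | $Q$-function | bias $O(\tau^2)$ |
| Partial-history weighting [7] | nothing | $T^{-\Theta(1/t_{\rm mix})}$ |
| Truncated doubly robust [12] | $Q$-function and density ratio | set by the tail of the ratio |
| Fitted DQ | differences in Q's | $T^{-1/q_*+o(1)}$ |

*Table 1: For $t_{\rm mix}=1000$ and $\delta=0.002$, the exponent in the second row is about $1/695$. In the last row it is about $1/2.71$.*

### 1.1 An Illustrative Example

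A customer is either *active*, in state 1, 2 or 3, or *lapsed*. In each period, with probability $1/t_{\rm mix}$ she is replaced by a new customer in state 1. With probability $\delta$, a customer in state 1 or 2 instead reacts to the current action: she advances one state if treated and lapses otherwise. Put $\theta=\tau/(1+\tau)$. If each period is treated with probability $p$, the steady-state probability of being active is
$$a(p)=(1-\theta)+(1-\theta)\theta p+\theta^2p^2 .$$
Every period earns 1, except that an untreated period with an active customer earns $1-\beta$. The ATE is $\beta(1-\theta)$. Under global treatment the difference in Q's is $\beta\,\mathbf 1\{\text{active}\}$, a model with one parameter.

**Existing Approach 1 – DQ:** DQ estimates the slope at $p=1/2$ of the average reward $1-\beta(1-p)a(p)$. The slope is $\beta(1-\theta-\theta^2/4)$. At $\theta=2\sqrt2-2$ it is zero for every $\beta$.

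**Existing Approach 2 – g-Estimation:** The classical way to fit such a model [16] adds a conjectured $\beta'$ back to each untreated active period, and asks that the action then have no effect on cumulative reward. Here the resulting equation is $(\beta-\beta')(1-\theta-\theta^2/4)=0$. At the same value of $\theta$, every $\beta'$ solves it.

**Our Approach – Fitted DQ:** The adjusted average reward has second derivative $(\beta-\beta')\theta(2-\theta)$ at $p=1/2$. So a second-order difference in Q's exposes a wrong $\beta'$. We show that this works in general, at an order that depends only on $\tau$ and the target rate.

### 1.2 Related Literature

Modelling only the contrast between actions goes back to structural nested mean models and A-learning [13, 16], and our basic estimating equation is the average-reward form of theirs. The finite-sample analyses of Lewis and Syrgkanis [11] and Cao and Zhou [1] solve such equations recursively over a finite horizon; [11] also treats one time series in a partially linear model. In our problem the same unknown function appears on both sides of the equation, so that recursion is unavailable. Shi et al. [17] estimate infinite-horizon contrasts starting from estimates of a $Q$-function and a density ratio. Pan et al. [15] estimate advantages directly from on-policy data.

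For fully observed MDPs under mixing alone, Hu and Wager [7] prove a lower bound, which Mehrabi and Wager [12] attain given suitable nuisance estimates. Our Theorem 2 adapts this type of lower bound to small $\delta$. The new point is that the exponent is attainable with a model of the difference alone, and for policy learning as well as evaluation.

In offline reinforcement learning, Xie and Jiang [19] learn from realizability of the full optimal $Q$-function under a strong coverage condition. Under ordinary coverage, realizability is not enough [5, 8]. We borrow pairwise comparison of candidates from [19], penalized test functions from minimax moment estimation [2], and the device of hiding states among many copies from [5, 8].

The series behind higher-order DQ also appears in $Q(\lambda)$ [6] and in Taylor expansions of policy values [18]. The parameter $\delta$ was used in [9] to bound the loss from shallow planning.

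## 2 Model

The MDP has a finite state space of arbitrary size, actions $\{0,1\}$, transition matrices $P_0,P_1$, and reward vectors $r_0,r_1$ with entries in $[0,1]$.

**Assumption 1.** For known $0<\delta\le\lambda<1$ and all $s,s',a,a'$,
$$d_{\rm TV}\big(P_a(s,\cdot),P_{a'}(s',\cdot)\big)\le\lambda,\qquad d_{\rm TV}\big(P_0(s,\cdot),P_1(s,\cdot)\big)\le\delta .$$

The second condition is that of [3]. The first is the contraction condition of [7, 10, 12], imposed on every policy. It is stronger than the mixing condition of [3], which concerns only the experiment. We write
$$\gamma=1-\lambda,\quad t_{\rm mix}=1/\gamma,\quad \tau=\delta/\gamma,\quad P=\tfrac12(P_0+P_1),\quad A=\tfrac12(P_1-P_0).$$
Each row of $A$ sums to zero and has $\ell_1$ norm at most $\delta$. Also $|A|\le P$ entrywise.

**Policies:** We describe a policy $\pi$ by $x_\pi(s)=2\pi(1\mid s)-1\in[-1,1]$, and put $X_\pi={\rm diag}(x_\pi)$. Its transition matrix is $P_\pi=P+X_\pi A$. It has a unique stationary law $\rho_\pi$, a reward vector $r_\pi$, and an average reward $J(\pi)=\rho_\pi^\top r_\pi$. The policies $\pi_0,\pi_{1/2},\pi_1$ have $x\equiv-1,0,1$.

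Let $\rho=\rho_{\pi_{1/2}}$. Its support is closed under both actions, so we discard all other states. The norms $\|\cdot\|_q$, the induced operator norms and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to $\rho$.

**Differences in Q's:** Define the *DQ operator* of $\pi$ by
$$M_\pi f=\sum_{n\ge0}AP_\pi^nf,\qquad M=M_{\pi_{1/2}} .$$
The series converges because $|AP_\pi^nf|\le\frac12\delta\lambda^n(\max f-\min f)$. The difference in Q's of $\pi$ is
$$g_\pi=Q_\pi(\cdot,1)-Q_\pi(\cdot,0)=r_1-r_0+2M_\pi r_\pi,\qquad |g_\pi|\le B:=1+\tau .$$
We write $g_0,g_{1/2},g_1$ for the three policies above. We write $g_*$ for an optimal policy $\pi_*$ that satisfies the optimality equation $x_{\pi_*}g_*=|g_*|$.

**The Inference Problem:** We run $\pi_{1/2}$ for $T$ steps from $s_1\sim\rho$. We observe states $s_t$, actions $a_t$ and rewards $Y_t=r_{a_t}(s_t)$. We are given a finite class $\mathcal G$ of functions from states to $[-B,B]$. The goals are to estimate ${\rm ATE}=J(\pi_1)-J(\pi_0)$, and to find a policy $\hat\pi$ with small regret $J(\pi_*)-J(\hat\pi)$.

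## 3 The Fitted DQ Estimator

### 3.1 An Idealized First Step

We start from standard perturbation identities, proved for completeness in Appendix A.

**Lemma 1.** For all policies $\pi,\pi'$ and all $f$:

(a) $\rho_\pi^\top f=\rho^\top(f+X_\pi M_\pi f)$;

(b) $(I-MX_\pi)^{-1}=I+M_\pi X_\pi$;

(c) $g_\pi=g_{1/2}+MX_\pi g_\pi$;

(d) $J(\pi')-J(\pi)=\frac12\rho_{\pi'}^\top(X_{\pi'}-X_\pi)g_\pi$.

DQ estimates $\rho^\top g_{1/2}$. Part (d) with $\pi'=\pi_{1/2}$ gives an exact formula of the same shape:
$${\rm ATE}=\tfrac12\rho^\top(g_0+g_1).\tag{1}$$

Fix a target $g^\circ\in\{g_1,g_0,g_*\}$, and let $h(y)$ be $y$, $-y$ or $|y|$ respectively. By (c), $g^\circ$ is a zero of
$${\rm Res}(g)=g-g_{1/2}-M\,h(g),$$
which involves only on-policy quantities. For two candidates $g,g'$ define
$$x_{g,g'}=\frac{h(g)-h(g')}{g-g'}\in[-1,1],\qquad 0/0:=0 .$$
This is a *known* policy, and
$${\rm Res}(g)-{\rm Res}(g')=(I-MX_{g,g'})(g-g').\tag{2}$$

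By (b), the zero is unique. In a large state space, however, we can only estimate inner products of the residual with a few test functions. In Section 1.1 the natural inner product vanished at wrong candidates. We therefore invert $I-MX_{g,g'}$ approximately before testing.

Fix $q\ge2$ such that
$$\Gamma:=\gamma-\delta\big(2^{1/(q-1)}-1\big)>0 .$$
This holds for every $q>q_*$, and for $q=2$ when $\tau<1$. Put
$$\Lambda=\max\{1,64\delta/\Gamma\},\qquad H=\Big\lceil\tfrac2\Gamma\log(32\Lambda^2)\Big\rceil,\qquad K=\big\lceil\log_2(512\Lambda e^{3\delta H})\big\rceil .$$
The numbers $\Lambda$, $K$ and $H/t_{\rm mix}$ are bounded in terms of $\tau$ and $q$ alone.

The first key lemma bounds the DQ operator of *every* policy in the norm of the *experiment*. It takes the place of a coverage assumption.

**Lemma 2 (Bounded differences in Q's).** $\|M_\pi\|_q\le\Lambda$ for every policy $\pi$.

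Next, define matrices $N_{\pi,j}$ and $U_\pi$ by
$$\sum_{n<H}A(P+zX_\pi A)^n=\sum_jz^jN_{\pi,j},\qquad U_\pi=I+\sum_{j<K}N_{\pi,j}X_\pi .$$
Here $N_{\pi,j}$ is the order-$(j+1)$ DQ operator $(MX_\pi)^jM$ with its total lag capped at $H$. Because of the cap, we do not need the uncapped series to converge.

**Lemma 3 (Higher-order DQ inverts the equation).** For every policy $\pi$,
$$\|U_\pi(I-MX_\pi)-I\|_q\le\tfrac14,\qquad\|U_\pi\|_q\le3\Lambda .$$

Both lemmas are proved in Appendix B.

### 3.2 The Estimator

Let $\chi_t=2a_t-1$ and $L=\lceil3t_{\rm mix}\log T\rceil$. Put $n_0=H+2L$ and $m=\lfloor T/n_0\rfloor-1$. A bar denotes the average over $1\le t\le mn_0$. The empirical residual of $g$ is
$$\xi_t(g)=g(s_t)-\chi_t\Big(2Y_t+\sum_{n=1}^L\big[2Y_{t+n}+h(g(s_{t+n}))\big]\Big).$$
For a pair $g,g'\in\mathcal G$, write $x=x_{g,g'}$, $u=(g-g')/(2B)$ and $w={\rm sgn}(u)|u|^{q-1}$. Define
$$W_{t,n}=\sum_{\substack{I\subseteq\{t+1,\dots,t+n-1\}\\|I|<K}}\ \prod_{i\in I}x(s_i)\chi_i,$$
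$$\zeta_t=\xi_t(g)+\chi_t\sum_{n=1}^HW_{t,n}\,x(s_{t+n})\,\xi_{t+n}(g),$$
$$Z_t(g,g')=\frac{w(s_t)\zeta_t}{2B}-\frac12|u(s_t)|^q .$$
The average $\bar Z(g,g')$ measures the evidence that $g'$ provides against $g$. The *Fitted DQ* estimate is
$$\hat g\in\arg\min_{g\in\mathcal G}\ \max_{g'\in\mathcal G}\ \bar Z(g,g').$$
The three choices of $h$ give $\hat g_1,\hat g_0,\hat g_*$. Following (1), we let $\widehat{\rm ATE}$ be the average of $\frac12(\hat g_0+\hat g_1)(s_t)$. We let $\hat\pi$ treat exactly when $\hat g_*(s)>0$.

**Theorem 1 (Error of Fitted DQ).** Let $q\ge2$ satisfy $\Gamma>0$, and let $T\ge2n_0$. Put $\alpha_i=\min_{g\in\mathcal G}\|g-g_i\|_q$ for $i\in\{0,1,*\}$, and
$$\eta=\Big(\frac{H^{2K+1}L^3\log(T|\mathcal G|)}{T}\Big)^{1/q}.$$
There is an absolute constant $C$ such that, with probability at least $1-1/T$,
$$|\widehat{\rm ATE}-{\rm ATE}|\le C\Lambda^2(\alpha_0+\alpha_1+\eta),\qquad J(\pi_*)-J(\hat\pi)\le C\Lambda^3(\alpha_*+\eta).$$

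When the relevant differences lie in $\mathcal G$, this gives three conclusions.

- If $\tau<1$, take $q=2$. The error is $\tilde O(\sqrt{\log|\mathcal G|/T})$.
- For any $\tau$, the error is $\tilde O((\log|\mathcal G|/T)^{1/q})$ for every $q>q_*$.
- Take $q=2+2\tau$. Since $2^y-1\le y$ on $[0,1]$, we get $\Gamma\ge\gamma/2$. Hence $H=O(t_{\rm mix}\log(2+\tau))$ and $K=O((1+\tau)\log(2+\tau))$. Up to logarithmic factors, accuracy $\varepsilon$ is reached with
$$T=(2t_{\rm mix})^{O((1+\tau)\log(2+\tau))}\,\varepsilon^{-2-2\tau}\log(2|\mathcal G|).\tag{3}$$

Infinite classes are covered by applying the theorem to a sup-norm net.

### 3.3 Proof of Theorem 1

**Mean.** Let $\mathcal F_t$ be the history up to $s_t$, excluding $a_t$. For any $f$,
$$\mathsf E[f(s_{t+1})\mid\mathcal F_t]=Pf(s_t),\qquad\mathsf E[\chi_tf(s_{t+1})\mid\mathcal F_t]=Af(s_t).$$
Hence $\mathsf E[\xi_t(g)\mid\mathcal F_t]={\rm Res}_L(g)(s_t)$, where
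$${\rm Res}_L(g)=g-(r_1-r_0)-\sum_{n<L}AP^n\big(r_0+r_1+h(g)\big).$$
This differs from ${\rm Res}(g)$ by at most $3B\tau\lambda^L\le3BL/T^3$ at every state. The same two identities give
$$\mathsf E\Big[\chi_t\prod_{i=t+1}^{t+n-1}\big(1+zx(s_i)\chi_i\big)\,f(s_{t+n})\ \Big|\ \mathcal F_t\Big]=A(P+zXA)^{n-1}f(s_t).$$
Keeping the powers of $z$ below $K$, we obtain $\mathsf E[\zeta_t\mid\mathcal F_t]=U\,{\rm Res}_L(g)(s_t)$, where $U$ belongs to the policy $x_{g,g'}$.

We have $|W_{t,n}|\le n^{K-1}$ and $|\xi_t|\le6BL$. So $U$ has sup-norm at most $2H^K$, and with $D=7LH^K$,
$$|Z_t|\le D|u(s_t)|^{q-1}.$$
Put $\Delta=\|u\|_q$. Since $|u|\le1$ and $2q-2\ge q$, we get $\mathsf EZ_t^2\le D^2\Delta^q$. Replacing ${\rm Res}_L$ by ${\rm Res}$ changes $\mathsf EZ_t$ by at most $D/T^3$.

**Concentration.** Each $Z_t$ is a function of the block of times $[t,t+H+L]$. Split the indices $t$ into residue classes modulo $n_0$. Within a class, given the earlier blocks, the next block starts from a law within $\lambda^L$ of $\rho$. So the $m$ blocks of each class can be coupled to independent stationary blocks. The total failure probability is at most $T\lambda^L\le T^{-2}$.

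Let $\iota=2\log(4T|\mathcal G|)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, the average of $m$ independent copies of $Z_t$ is within
$$D\sqrt{\frac{2\Delta^q\iota}m}+\frac{4D\iota}{3m}\ \le\ \frac{\Delta^q}8+\frac{5D^2\iota}m$$
of its mean. Take a union bound over classes, targets and pairs, and also over the averages of $g(s_t)$ for $g\in\mathcal G$. Let $\nu=6D^2\iota/m$. With probability at least $1-1/T$, all targets and pairs satisfy
$$\Big|\bar Z(g,g')-\frac{\langle w,U\,{\rm Res}(g)\rangle}{2B}+\frac{\Delta^q}2\Big|\le\frac{\Delta^q}8+\nu .\tag{4}$$
On the same event, the average of each $g(s_t)$ is within $CB\min\{1,\sqrt{\iota/m}\}\le CB\nu^{1/q}$ of $\rho^\top g$.

**Comparing candidates.** Let $g^\dagger\in\mathcal G$ be closest to $g^\circ$, at distance $\alpha$. By (2) and Lemma 2, $\|{\rm Res}(g^\dagger)\|_q\le2\Lambda\alpha$. Put $\bar\alpha=3\Lambda^2\alpha/B$. Hölder's inequality and Lemma 3 give, for any pair,
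$$|\langle w,U\,{\rm Res}(g^\dagger)\rangle|/(2B)\le\bar\alpha\Delta^{q-1}.$$
So by (4), every $g'$ satisfies
$$\bar Z(g^\dagger,g')\le\bar\alpha\Delta^{q-1}-\tfrac38\Delta^q+\nu\le(3\bar\alpha)^q+\nu .$$
By the definition of $\hat g$, the same bound holds for $\bar Z(\hat g,g^\dagger)$.

Now take the pair $(\hat g,g^\dagger)$. By (2),
$$\frac{U\,{\rm Res}(\hat g)}{2B}=\frac{U\,{\rm Res}(g^\dagger)}{2B}+U(I-MX)u .$$
Lemma 3 gives $\langle w,U(I-MX)u\rangle\ge\frac34\Delta^q$. Then (4) yields
$$\bar Z(\hat g,g^\dagger)\ge\tfrac18\Delta^q-\bar\alpha\Delta^{q-1}-\nu .$$
So either $\Delta\le16\bar\alpha$, or $\Delta^q/16\le(3\bar\alpha)^q+2\nu$. In both cases $\Delta\le16\bar\alpha+(32\nu)^{1/q}$. Since $B\le2\Lambda$ and $m\ge T/(3n_0)$,
$$\|\hat g-g^\circ\|_q\le\alpha+2B\Delta\le C\Lambda^2(\alpha+\eta).$$

**From differences to values.** The ATE bound now follows from (1). For the regret, Lemma 1(d), Lemma 1(a) and Lemma 2 give
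$$J(\pi_*)-J(\hat\pi)=\tfrac12\rho_{\hat\pi}^\top\big(|g_*|-x_{\hat\pi}g_*\big)\le\rho_{\hat\pi}^\top|\hat g_*-g_*|\le(1+\Lambda)\|\hat g_*-g_*\|_q .\qquad\blacksquare$$

## 4 The Price of Accuracy and of Slow Mixing

Could a richer model improve the exponent $1/q_*$? It could not. Recall that $\theta=\tau/(1+\tau)$.

**Theorem 2 (The exponent is optimal).** Let $0<\delta\le\lambda<1$, $d\ge1$ and $T\ge d\,t_{\rm mix}$. There is a family of $2^d$ MDPs satisfying Assumption 1 such that every policy learner, even one that knows the family, has expected regret at least
$$\frac{\theta^3}{16}\Big(\frac{d\,t_{\rm mix}}T\Big)^{1/q_*}$$
on some member. For $d=1$, the same bound holds for the expected absolute error of every ATE estimator.

The functions $g_0,g_1,g_*$ of this family form a class with $\log|\mathcal G|=O(d)$. So for regret, the exponent in Theorem 1 is sharp in both $T$ and $\log|\mathcal G|$.

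The large power of $t_{\rm mix}$ in (3) comes from the order $K$ of the DQ corrections. A power that grows with $\tau$ is also unavoidable.

**Theorem 3 (Price of slow mixing).** There is an absolute constant $c>0$ with the following property. Suppose that $\delta\le c$, $\tau\ge1/c$ and $T\le\delta^{-c\tau}$. Then there is a family of fully observed MDPs satisfying Assumption 1, and a class $\mathcal G$ of at most six functions that contains $g_0,g_1,g_*$ for every member, such that:

- every ATE estimator has expected absolute error at least $c$ on some member;
- every policy learner has expected regret at least $c$ on some member.

In the construction, the reward depends on past actions only through interactions of order $\Omega(\tau)$. That alone would make the difference in Q's complicated. We add a feedback loop whose continuation value cancels the interactions exactly, which leaves a simple difference. The proofs are in Appendices C and D.

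If $\tau\ge1/c$ and $t_{\rm mix}\ge\tau^2$, then $\delta\le t_{\rm mix}^{-1/2}\le c$. Also $q_*\ge\tau\log2$. So in this regime, for $\varepsilon$ below an absolute constant and classes of a fixed size at least six, the minimax sample size satisfies
$$(t_{\rm mix}/\varepsilon)^{\Omega(\tau)}\ \le\ T\ \le\ (t_{\rm mix}/\varepsilon)^{O(\tau\log\tau)} .$$

## 5 Discussion: Unbiasedness, Limitations

### 5.1 When Is Unbiasedness Expensive?

Theorem 3 of [3] gives the Cramér–Rao bound
$$\sigma_{\rm off}^2=2\sum_{a\in\{0,1\}}\sum_s\frac{\rho_{\pi_a}(s)^2}{\rho(s)}\,{\rm Var}_{s'\sim P_a(s,\cdot)}\big(V_{\pi_a}(s')\big),$$
where $V_\pi=\sum_{n\ge0}(P_\pi^nr_\pi-J(\pi))$. That paper shows that the bound can be exponential in the number of states, using chains whose mixing time also grows. Lemma 2 locates the onset of this behaviour.

**Corollary 1.** If $\tau<1$, then $\sigma_{\rm off}\le(1+\Lambda)t_{\rm mix}$ with $\Lambda=\max\{1,64\tau/(1-\tau)\}$, whatever the number of states. For every fixed $\delta,\lambda$ with $\tau>1$, $\sigma_{\rm off}$ can grow exponentially in the number of states.

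So under Assumption 1, the exponential price of unbiasedness does not occur in the regime where the $O(\tau^2)$ bias bound for DQ is small. The proof is in Appendix C.

### 5.2 Limitations

Our results are statistical. The estimator compares all pairs of candidates, needs upper bounds on $\delta$ and $\lambda$, and has constants that we have not optimized. We have not tested it numerically. Two gaps remain: a factor $T^{o(1)}$ in the rate when $\tau\ge1$, and a factor $\log\tau$ in the exponent of $t_{\rm mix}$.

## 6 Conclusion

A model of the difference in Q's is enough to remove the bias from Markovian interference and to learn when to treat. The best attainable exponent is an explicit function of $\delta\,t_{\rm mix}$, with a threshold at one. Higher-order differences in Q's attain it, using only the trajectory of the A/B test.

# Appendix

## A Proof of Lemma 1

Let $V=\sum_{n\ge0}(P_\pi^nf-\rho_\pi^\top f)$. Then $AV=M_\pi f$ and $(I-P_\pi)V=f-\rho_\pi^\top f$. Therefore
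$$(I-P)V=f+X_\pi M_\pi f-\rho_\pi^\top f.\tag{5}$$
Applying $\rho^\top$ gives (a).

The operator $M$ annihilates constants, and $M(I-P)=A$ by telescoping. Applying $M$ to (5) gives $M_\pi=M+MX_\pi M_\pi$. Hence $(I-MX_\pi)(I+M_\pi X_\pi)=I$, which is (b).

Apply the same operator identity to $2r_\pi=r_0+r_1+X_\pi(r_1-r_0)$. This gives $2M_\pi r_\pi=M(r_0+r_1)+MX_\pi g_\pi$, which is (c).

Finally, $r_{\pi'}+P_{\pi'}V_\pi=V_\pi+J(\pi)+\frac12(X_{\pi'}-X_\pi)g_\pi$. Applying $\rho_{\pi'}^\top$ gives (d). $\blacksquare$

## B Proofs of Lemmas 2 and 3

Fix $\pi$, write $X=X_\pi$, and let $q'=q/(q-1)\le2$. Where $P(s,s')>0$, put $y(s,s')=x_\pi(s)A(s,s')/P(s,s')$. Then $P_\pi=P\cdot(1+y)$ entrywise, and for each $s$,
$$|y|\le1,\qquad\sum_{s'}Py=0,\qquad\sum_{s'}P|y|\le\delta.\tag{6}$$

### B.1 Mixing in the Norm of the Experiment

**Lemma 4.** $\|P_\pi^nf-\rho^\top P_\pi^nf\|_q\le2(1-\Gamma)^{n/2}\|f\|_q$.

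*Proof.* Run two copies $S_n,\tilde S_n$ of $P_\pi$ from $s,\tilde s$. Couple each step maximally, and keep the copies together once they meet.

On $[0,1]$ the function $(1+y)^{q'}-(1+y)$ is convex and vanishes at 0, so it is at most $(2^{q'}-2)y$. By (6), $\sum_{s'}Py_+\le\delta/2$. So from any pair of states,
$$\begin{aligned}\mathsf E\big[(1+y(s,S_1))^{q'-1}\mathbf 1\{S_1\ne\tilde S_1\}\big]&\le\lambda+\sum_{s'}P\,(1+y)\big((1+y)^{q'-1}-1\big)_+\\&\le\lambda+\delta(2^{q'-1}-1)=1-\Gamma .\end{aligned}$$
Let $\Pi_n=\prod_{i=1}^n(1+y(S_{i-1},S_i))$ be the likelihood ratio of the path with respect to $P$. Iterating the last bound, and changing measure, give respectively
$$\mathsf E\big[\Pi_n^{q'-1}\mathbf 1\{S_n\ne\tilde S_n\}\big]\le(1-\Gamma)^n,\qquad\mathsf E\big[|f(S_n)|^q/\Pi_n\big]\le P^n|f|^q(s).$$
Put $\phi=(P^n|f|^q)^{1/q}$, so that $\|\phi\|_q=\|f\|_q$. Since $q'/q=q'-1$, Hölder's inequality gives
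$$\mathsf E\big[|f(S_n)|\mathbf 1\{S_n\ne\tilde S_n\}\big]\le(1-\Gamma)^{n/q'}\phi(s).$$
The same argument applies to the other copy. Therefore
$$|P_\pi^nf(s)-P_\pi^nf(\tilde s)|\le(1-\Gamma)^{n/2}\big(\phi(s)+\phi(\tilde s)\big).$$
Average over $\tilde s\sim\rho$ and take the norm in $s$. $\blacksquare$

### B.2 An Energy Inequality

The next lemma is the reason that $\Lambda$ and $K$ do not grow with $t_{\rm mix}$ at fixed $\tau$.

**Lemma 5.** Every complex-valued $V$ satisfies
$$\|AV\|_q\le\max\big\{16\delta\|V\|_q,\ \tfrac14\|(I-P)V\|_q\big\}.$$

*Proof.* Write $AV(s)=\sum_{s'}A(s,s')(V(s')-V(s))$. Hölder's inequality and $|A|\le P$ give
$$\|AV\|_q^q\le\delta^{q-1}\,\mathsf E|V(s_2)-V(s_1)|^q .$$
Clarkson's inequality states that $|\frac{a+b}2|^q+|\frac{a-b}2|^q\le\frac12(|a|^q+|b|^q)$ for complex $a,b$ and $q\ge2$. Bound its first term below by the tangent to $|\cdot|^q$ at $a$. This gives
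$$|b|^q\ge|a|^q+q|a|^{q-2}\,{\rm Re}\big(\bar a(b-a)\big)+2^{1-q}|b-a|^q .$$
Take $a=V(s_1)$ and $b=V(s_2)$, which have the same law. Taking expectations and applying Hölder's inequality,
$$\mathsf E|V(s_2)-V(s_1)|^q\le q\,2^{q-1}\|V\|_q^{q-1}\|(I-P)V\|_q .$$
Since $4q\le8^{q-1}$, we conclude that $\|AV\|_q^q\le(16\delta\|V\|_q)^{q-1}\cdot\frac14\|(I-P)V\|_q$. $\blacksquare$

### B.3 Proof of Lemma 2

Let $\|f\|_q=1$ and $b=\|M_\pi f\|_q$. Take $V$ as in Appendix A, shifted so that $\rho^\top V=0$. By Lemma 4,
$$\|V\|_q\le\frac2{1-\sqrt{1-\Gamma}}\le\frac4\Gamma .$$
By (5) and Lemma 1(a), $\|(I-P)V\|_q\le2(1+b)$. Lemma 5 now gives $b\le\max\{64\delta/\Gamma,(1+b)/2\}$. Hence $b\le\Lambda$. $\blacksquare$

### B.4 Proof of Lemma 3

**Capping the lag.** We have $M_\pi-\sum_jN_{\pi,j}=M_\pi P_\pi^H$. Since $M_\pi$ annihilates constants, Lemmas 2 and 4 bound the norm of this operator by $2\Lambda e^{-\Gamma H/2}\le1/(16\Lambda)$.

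**Capping the order.** Let $z$ be complex with $|z|=2$. By (6), $\sum_{s'}P|1+zy|^2\le1+4\delta$. Cauchy–Schwarz gives
$$|(P+zXA)f|\le e^{2\delta}(P|f|^2)^{1/2}\le e^{2\delta}(P|f|^q)^{1/q}.$$
So $\|P+zXA\|_q\le e^{2\delta}$, also on complex functions.

Let $\|f\|_q=1$, $V=\sum_{n<H}(P+zXA)^nf$ and $b=\|AV\|_q$. Then $\|V\|_q\le He^{2\delta H}$, and
$$(I-P)V=f-(P+zXA)^Hf+zXAV$$
has norm at most $2e^{2\delta H}+2b$. Lemma 5 gives $b\le\max\{16\delta H,1\}e^{2\delta H}\le16e^{3\delta H}$.

Cauchy's estimate on the circle $|z|=2$ yields $\|N_{\pi,j}\|_q\le16e^{3\delta H}2^{-j}$. Hence
$$\sum_{j\ge K}\|N_{\pi,j}\|_q\le32e^{3\delta H}2^{-K}\le\frac1{16\Lambda}.$$

Together with Lemma 1(b), the two bounds give $\|U_\pi-(I-MX)^{-1}\|_q\le1/(8\Lambda)$. By Lemmas 1(b) and 2, both $I-MX$ and its inverse have norm at most $2\Lambda$. Both claims follow. $\blacksquare$

## C Proofs of Theorem 2 and Corollary 1

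### C.1 Slowing Down an MDP

A *skeleton* is an MDP with a start state $s^\circ$, which it never re-enters, and absorbing states $\oplus$ and $\ominus$. The reward is 1 at $\oplus$, 0 at $\ominus$, and $\frac12$ elsewhere. In each step, the *slow version* of a skeleton:

- *resets* to $s^\circ$ with probability $\gamma$;
- *moves* according to the skeleton and the current action with probability $\delta$;
- stays where it is otherwise.

The slow version satisfies Assumption 1, and $\rho_\pi(s^\circ)=1-\theta$ for every $\pi$.

Define $v_\pi(\oplus)=1$, $v_\pi(\ominus)=-1$, and $v_\pi(s)=\theta\,\mathsf E_\pi v_\pi(s')$ at other states, where $s'$ is the skeleton successor of $s$. Substitution in the Bellman equation shows that $V_\pi=v_\pi/(2\gamma)$ up to a constant, and that
$$J(\pi)=\frac{1+v_\pi(s^\circ)}2,\qquad g_\pi(s)=\frac\tau2\Big(\mathsf E[v_\pi(s')\mid s,1]-\mathsf E[v_\pi(s')\mid s,0]\Big).\tag{7}$$

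### C.2 Proof of Theorem 2

Fix $k\ge1$, $0<\beta\le\frac12$ and $\sigma\in\{\pm1\}^d$. The skeleton has a path of $k$ states beginning at $s^\circ$. On the path, action 0 leads to a third absorbing state with reward $\frac12$. Action 1 advances along the path, and from its last state leads to one of $d$ *final* states, chosen uniformly. From final state $i$, an action with sign $\chi$ leads to $\oplus$ with probability $(1+\beta\sigma_i\chi)/2$, and otherwise to $\ominus$.

Let $\bar x=d^{-1}\sum_i\sigma_ix_\pi(i)$. Then $v_\pi(s^\circ)=\theta^{k+1}\beta\,p_\pi\bar x$, where $p_\pi\in[0,1]$ is the product of the treatment probabilities on the path. By (7), the regret of $\pi$ is
$$\tfrac12\theta^{k+1}\beta(1-p_\pi\bar x)\ge\tfrac14\theta^{k+1}\beta(1-\bar x).$$
For $d=1$, the ATE is $\frac12\sigma_1\theta^{k+1}\beta$.

The law $\rho$ does not depend on $\sigma$. It gives mass $(1-\theta)(\theta/2)^k/d$ to each final state. Let $n=\gamma T/d\ge1$, and note that $\delta(1-\theta)\le\gamma$. If two sign vectors differ in one coordinate, the chain rule bounds the KL divergence between their trajectory laws by
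$$n(\theta/2)^k\,\beta\log\frac{1+\beta}{1-\beta}\le3n(\theta/2)^k\beta^2 .$$

Suppose that $n(\theta/2)^k\beta^2\le\frac18$. By Pinsker's inequality the two laws are then within $\frac12$ in total variation. For uniform $\sigma$, every learner therefore has $\mathsf E[\sigma_ix_{\hat\pi}(i)]\le\frac12$, and so has expected regret at least $\theta^{k+1}\beta/8$. For $d=1$, Le Cam's two-point bound gives expected ATE error at least $\theta^{k+1}\beta/4$.

Two choices satisfy the condition.

- With $k=1$ and $\beta=1/(2\sqrt n)$, we have $\theta^{k+1}\beta=\frac12\theta^2n^{-1/2}$.
- With $\beta=\frac12$ and $k=1+\lceil\log n/\log(2/\theta)\rceil$, we have $\theta^{k+1}\beta\ge\frac12\theta^3n^{-\log(1/\theta)/\log(2/\theta)}$.

The smaller of the two exponents is $1/q_*$. $\blacksquare$

### C.3 Proof of Corollary 1

Let $\tau<1$ and $q=2$. Lemma 1(a) and Lemma 2 give $|\rho_\pi^\top f|\le(1+\Lambda)\|f\|_2$. By duality, $\sum_s\rho_\pi(s)^2/\rho(s)\le(1+\Lambda)^2$. The range of $V_\pi$ has length at most $t_{\rm mix}$, so each variance is at most $t_{\rm mix}^2/4$. This proves the first claim.

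For the second, take the MDP of C.2 with $d=1$ and $\beta=\frac12$. It has $k+4$ states. At the final state, $\rho_{\pi_1}^2/\rho=(1-\theta)(2\theta)^k$, and the variance is at least $3\delta/(16\gamma^2)$. Finally, $2\theta>1$ when $\tau>1$. $\blacksquare$

## D Proof of Theorem 3

### D.1 A Bounded Function That Looks Linear

Let $m=\lfloor\tau\rfloor$ and $k=\lfloor m/20000\rfloor$. For $y\in\{\pm1\}^m$ put $S(y)=\omega\sum_{j=1}^m\theta^jy_j$, where $\omega>0$ is chosen so that
$$\tfrac14+S(\mathbf 1)=\theta^{-(m+1)}.\tag{8}$$

**Lemma 6.** If $m$ exceeds an absolute constant, there is $b:\{\pm1\}^m\to[0,\frac12]$ such that $F=\frac14+S-b$ satisfies $|F|\le5$ and is orthogonal to every polynomial of degree less than $k$.

*Proof.* Norms and expectations here refer to the uniform measure on the cube. We have $\theta^{-(m+1)}\le(1+1/m)^{m+1}\le4$. So the coefficients of $S$ sum to at most 4, each is at most $16/m$, and their squares sum to at most $64/m$. Hoeffding's inequality gives $\mathsf P(|S|>\frac18)\le2e^{-m/8192}$.

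A polynomial $\phi$ of degree at most $k$ satisfies $\|\phi\|_2\le e^k\|\phi\|_1$ [14, Theorem 9.22]. For such $\phi$ and large $m$,
$$|\mathsf E\,S\phi|\le\tfrac18\|\phi\|_1+4\sqrt2\,e^{-m/16384}\|\phi\|_2\le\tfrac14\|\phi\|_1 .$$
By the Hahn–Banach theorem there is $\tilde S$ with $|\tilde S|\le\frac14$ and $\mathsf E\tilde S\phi=\mathsf ES\phi$ for all such $\phi$. Take $b=\frac14+\tilde S$. $\blacksquare$

### D.2 Two MDPs with Simple Differences in Q's

For $\mu\in\{0,\frac1{10}\}$, take the slow version of the following skeleton. Actions are written as signs $\chi$.

1. At $s^\circ$, treatment leads to a state $s^\bullet$. Control leads to $\oplus$ or $\ominus$ with probabilities $(1\pm\frac1{20})/2$.
2. At $s^\bullet$, the move records $\sigma=\chi$ and starts a *round*.
3. The $j$-th move of a round records $y_j=\sigma\chi$. The state before this move is $(\sigma;y_1,\dots,y_{j-1})$.
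4. The $m$-th move completes $y$ and ends the round. It leads to $s^\bullet$ with probability $b(y)$, and to $\oplus$ or $\ominus$ with probabilities $(1-b(y)\pm\mu F(y))/2$.

These are valid probabilities, since $\mu|F|\le\frac12\le1-b$.

Let $\pi^\dagger$ play $\chi=\sigma$ during rounds, treat at $s^\bullet$, and treat at $s^\circ$ exactly when $\mu>0$. Under each of $\pi_0$, $\pi_1$ and $\pi^\dagger$, a round started from $s^\bullet$ produces $y=\mathbf 1$. So for each of them,
$$v(s^\bullet)=\theta^{m+1}\big(\mu F(\mathbf 1)+b(\mathbf 1)v(s^\bullet)\big).$$
By (8), the unique solution is $v(s^\bullet)=\mu$. The expected value of $v$ just after completing *any* $y$ is therefore
$$\mu F(y)+b(y)\mu=\mu\big(\tfrac14+S(y)\big),$$
which is affine in $y$. By (7), at the state $(\sigma;y_1,\dots,y_{j-1})$ all three policies have
$$g=\tfrac\tau2\cdot\theta^{m-j}\cdot2\sigma\mu\omega\theta^j=\tau\sigma\mu\omega\theta^m .$$
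This depends on neither $j$ nor $y$.

For $\pi^\dagger$ we also have $g(s^\bullet)=0$ and $g(s^\circ)=\frac\tau2(\mu-\frac1{20})$. So $\pi^\dagger$ satisfies the optimality equation, and $g_{\pi^\dagger}=g_*$.

Let $\mathcal G$ consist of $g_0,g_1,g_*$ for the two values of $\mu$. Each is a function of the *visible state*, which during a round retains only $\sigma$.

By (7), the ATE is $\pm\theta/40$ according to the value of $\mu$. By Lemma 1(d), the regret of any policy is at least $\theta/40$ times its probability of the wrong action at $s^\circ$. Since $\theta\ge\frac12$, it suffices to make the laws of the data under the two values of $\mu$ differ by at most $\frac12$ in total variation.

### D.3 The Visible Trajectories Are Close

First suppose that we see only actions, rewards and visible states. Extend the stationary process backward in time. Condition on the reset times, whose law is the same in both models. Between resets, the process is a copy of a reset-free process that moves with probability $\delta/\lambda\le2\delta$ per step, independently of the actions.

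Consider a round of the reset-free process, of duration $n$ and with actions $\chi_1,\dots,\chi_n$. Given the visible data, its set $I$ of move times consists of $n$ and a uniform $(m-1)$-subset of $\{1,\dots,n-1\}$. The two models differ only in the outcome of the round. Their conditional outcome laws are within $|\mathsf E_IF(\sigma\chi_I)|$ in total variation. Let $\kappa$ be the expectation of this quantity.

Let $I'$ be an independent copy of $I$ given $n$. By Lemma 6, the expectation of $F(\sigma\chi_I)F(\sigma\chi_{I'})$ over the actions is zero when $|I\cap I'|<k$. Hence
$$\kappa^2\le25\,\mathsf P(|I\cap I'|\ge k).$$
Union bounds give
$$\mathsf P(|I\cap I'|\ge k\mid n)\le2^m\Big(\frac mn\Big)^{k-1},\qquad\mathsf P\Big(n\le\frac m{\sqrt\delta}\Big)\le\binom{\lfloor m/\sqrt\delta\rfloor}m(2\delta)^m\le(6\sqrt\delta)^m .$$
So $\kappa^2\le25\big(2^m\delta^{(k-1)/2}+(6\sqrt\delta)^m\big)$. It follows that $\kappa\le\delta^{c_1\tau}$ for an absolute constant $c_1>0$, once $\delta$ is small and $\tau$ is large.

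The expected number of rounds begun between the last reset before time 1 and time $T$ is at most $T+t_{\rm mix}=T+\tau/\delta$. Couple the two models round by round. Their visible laws differ by at most $(T+\tau/\delta)\delta^{c_1\tau}$, which is at most $\frac14$ when $c$ is small enough.

### D.4 Making the State Observed

Replace each state $(\sigma;y_1,\dots,y_{j-1})$ by $4T^2$ copies. Every transition to such a state, including a stay, goes to a uniformly random copy. For each $\sigma$, name all of its copies by a bijection with a fixed set of labels. Our family consists of all choices of $\mu$ and of the two bijections.

This preserves Assumption 1 and the values of $\pi_0$, $\pi_1$ and $\pi^\dagger$. The same class $\mathcal G$ serves every member, since a label determines $\sigma$.

Choose the bijections uniformly at random. With probability at least $1-\binom T2/(4T^2)\ge\frac78$, no copy is visited twice, whatever the underlying trajectory. On that event the labels are drawn uniformly without replacement from the sets determined by the visible trajectory. So for each $\mu$, the law of the data is within $\frac18$ of a fixed randomization of the visible law.

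The two mixtures thus differ by at most $\frac14+\frac18+\frac18=\frac12$ in total variation. The two-point bound gives expected ATE error at least $\theta/80$, and expected regret at least $\theta/160$, on some member of the family. $\blacksquare$
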